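# Fairness under Competition with Coalition Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradwohl, Shapira and Tennenholtz showed that competing lenders can each satisfy Equal Opportunity while their market does not, and computed the worst-case disparity from the lenders' false-negative rates. We determine this worst case when a regulator also certifies every coalition of at most $k$ of the $n$ lenders. Our formula is correct up to an absolute constant factor for all $n$, all $k$ and all false-negative rates. It is exact when no rate exceeds $1/2$, and when $k=1$, which is the original setting. For accurate lenders, equalizing all pairwise correlations across groups removes only a $1/(n-1)$ fraction of the worst case, and reducing it by a large factor $1/\delta$ takes coalitions of size about $\sqrt{2n\ln(1/\delta)}$. Audits that tolerate a disparity $\varepsilon$ are much weaker. In a large market, if they cover coalitions of up to $tn$ lenders, the worst case is $\varepsilon^{\omega(t)+o(1)}$, where $\omega(t)=\frac2\pi\arcsin\frac{t}{2-t}$.

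## 1 Introduction

A borrower who is turned down by one bank can apply to another, so her access to credit depends on the whole market. Fairness requirements, however, are usually imposed on one firm at a time. Equal Opportunity (EO), for instance, asks that a lender approve deserving applicants from two protected groups at the same rate (Hardt et al., 2016).

Gradwohl, Shapira and Tennenholtz (2025), henceforth GST, measure what this misses. Their level of Equal Opportunity under Competition (EOC) is the difference between the groups in the probability that a deserving borrower receives some offer. For two EO lenders with false-negative rates $\beta_1,\beta_2$, their main result gives the worst-case level as $\min\{\beta_1,\beta_2\}-\max\{0,\beta_1+\beta_2-1\}$. It also shows that the level vanishes when the lenders' decisions are equally correlated in the two groups.

This suggests a remedy for larger markets. A regulator could link the records of each pair of lenders and require equal correlations. More generally, it could require every coalition of at most $k$ lenders to be fair. How much unfairness survives such an audit?

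In this paper we answer this question for every market size, every audit size and every profile of error rates.

**Contributions.** Section 2 defines the audits. Section 3.1 contains the main result, Theorem 1, whose case $k=1$ gives the worst-case statements in GST's Propositions 1 and 3. Two examples show what it has to capture. The first is that pairwise audits can be nearly useless.

**Example 1.** There are eleven lenders. Among the deserving borrowers of group 0, 9% are rejected by everyone and 11% are rejected by exactly one lender, chosen uniformly. Among those of group 1, 11% are approved by exactly one lender, chosen uniformly. All other deserving borrowers are approved by everyone.

In both groups, each lender rejects 10% and each pair jointly rejects 9%. Yet 9% of group 0 receive no offer, while everyone in group 1 receives one.

The second example shows that the number of lenders alone does not determine the value of an audit.

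**Example 2.** Three banks each approve 90% of deserving borrowers. Twenty niche lenders each approve 0.1%.

Here auditing triples lowers the worst case from 10% to at most 2%. With twenty-three banks, it would lower it only to 8.3%.

In Section 3.2 we estimate the coefficients in Theorem 1 up to a constant factor, which makes the formula explicit and gives the required audit size. In Section 4 we allow audits to have a tolerance, and find the exact exponent with which that tolerance passes to the market.

**Related literature.** The closest paper is GST, whose model we use and who ask which regulations produce a fair ecosystem. Earlier, Bower et al. (2017) and Dwork and Ilvento (2019) observed that fairness need not survive composition.

Mathematically, our question is approximate inclusion–exclusion with prescribed, unequal marginals. Without prescribed marginals, Linial and Nisan (1990) found the threshold $k\approx\sqrt n$. They also introduced the reduction to univariate polynomials that we use. The work of Kahn et al. (1996), Buhrman et al. (1999) and Sherstov (2009) gives the error $\exp(-\Theta(k^2/n))$; see also Bogdanov et al. (2016). Gao and Gao (2026) treat adaptive queries, and give three classifiers whose pairwise statistics do not determine their coverage. Ramachandra and Natarajan (2020) allow unequal marginals but assume pairwise independence. We know of no earlier result that gives the worst case for arbitrary marginals and general $k$.

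Our coefficients are defined through polynomials bounded on a grid, a subject studied by Coppersmith and Rivlin (1992). The exponential rate $I$ in Proposition 2 is known. It appears in Beckermann and Kuijlaars (2001), and least-squares calculations with Hahn polynomials, like those of Williamson (2026), give the coefficients up to factors polynomial in $n$. Theorem 1 needs constant factors, so we prove the sharper estimate. The proof draws on the study of polynomials with a prescribed zero (Lachance et al., 1979) and on oscillatory estimates for Blaschke products (Szehr and Zarouf, 2020).

Finally, Bogdanov and Williamson (2017), Huang and Viola (2022) and Williamson (2026) study approximate indistinguishability, in which all tests on $k$ coordinates are nearly balanced. Our approximate audit checks only whether a coalition makes an offer. We analyze it by analytic continuation, as Borwein et al. (1999) and Polyanskiy et al. (2017) do for related problems. Brown and Grabovsky (2024) obtain an analogous arcsine exponent for extrapolating completely monotone functions.

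## 2 Model

We follow GST. A random borrower has features $X$, a group $A\in\{0,1\}$ and an outcome $Y\in\{0,1\}$. She is *deserving* if $Y=1$. Lender $i\in[n]=\{1,\dots,n\}$ uses a possibly randomized classifier $c_i$, and makes an offer when $B_i=c_i(X,A)$ equals 1.

Let $\mu^a$ be the law of $(B_1,\dots,B_n)$ given $Y=1$ and $A=a$. Every pair of laws on $\{0,1\}^n$ can occur: take features in $\{0,1\}^n$ and $c_i(x,a)=x_i$.

**Fairness of a coalition.** The *gap* of $S\subseteq[n]$ is
$$g(S)=\mu^0(B_i=0\ \forall i\in S)-\mu^1(B_i=0\ \forall i\in S).\tag{1}$$
Lender $i$ is EO if $g(\{i\})=0$. The EOC level of the market is $|g([n])|$.

Throughout, all lenders are EO. We write $\beta_i$ for the false-negative rate of lender $i$ and put $\tau_i=1-\beta_i$. Lenders are numbered so that $\beta_1\le\dots\le\beta_n$.

**Audits.** Fix $1\le k<n$.

**Definition 1.** A market *passes the $k$-audit with tolerance $\varepsilon$* if $|g(S)|\le\varepsilon$ whenever $|S|\le k$. The largest EOC level of such a market with rates $\beta_1,\dots,\beta_n$ is denoted $\Gamma_k^\varepsilon$. We write $\Gamma_k=\Gamma_k^0$.

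The exact 1-audit is just EO. The exact 2-audit adds that each pair of lenders has the same covariance on the deserving borrowers of both groups.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, independent of all parameters.

## 3 Equal Opportunity under Competition with exact audits

### 3.1 The worst case

Put $\kappa_j=0$ for $j\le k$. For $j>k$, put
$$\kappa_j=\frac{2}{1+M_j},\qquad M_j=\max\{p(0):\ \deg p<k,\ \ |p(r)|\le1\text{ for }r=1,\dots,j-1\},$$
where $p$ ranges over real polynomials. These numbers depend only on $j$ and $k$. They lie in $[0,1]$ and are nondecreasing in $j$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le k<n$ and all $0\le\beta_1\le\dots\le\beta_n\le1$,*
$$\frac UC\le\Gamma_k\le U,\qquad\text{where}\quad U=\min_{1\le j\le n}\Big\{\beta_1\kappa_j+\sum_{i>j}(1-\beta_i)\kappa_i\Big\}.$$
*If $\beta_1+\beta_n\le1$, then $\Gamma_k=U=\beta_1\kappa_n$. If $k=1$, then $\Gamma_k=U$ for all rates.*

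The formula splits the market into a core of $j$ lenders and a fringe. The core can shut out only borrowers whom lender 1 rejects, and these have mass $\beta_1$. Fringe lender $i$ can change the outcome only for borrowers it approves, and these have mass $1-\beta_i$. The coefficients measure how much of each mass can escape the audit. The theorem says that the best split loses only a constant factor.

For $k=1$ we have $\kappa_j=1$ for all $j\ge2$, so
$$\Gamma_1=\beta_1-\max\Big\{0,\ \sum_i\beta_i-(n-1)\Big\}.$$
For $n=2$ this is GST's bound. Their Proposition 3, on $n$ lenders, prints $1$ in place of $n-1$. The version above is the one consistent with their conclusion for equal rates.

For $k=2$, the extremal polynomial is the line with $p(1)=1$ and $p(n-1)=-1$. Thus $M_n=n/(n-2)$, and we obtain the following.

**Corollary 1.** *If $n\ge3$ and $\beta_1+\beta_n\le1$, then $\Gamma_2=\beta_1\cdot\frac{n-2}{n-1}$.*

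**Example 1 continued.** With $n=11$ and all rates equal to $0.1$, the corollary gives $0.09$. The example is therefore a worst case.

**Example 2 continued.** Here $\Gamma_1=0.1$. For $k=3$, taking the three banks as the core gives $\Gamma_3\le20\cdot0.001=0.02$. With twenty-three banks we would have $\Gamma_3=0.1\kappa_{23}=1/12$. Indeed, $p(r)=(r-11)(r-12)/55-1$ is feasible and alternates between $\pm1$ at $1,11,22$, so $M_{23}=p(0)=7/5$.

### 3.2 The size of the audit

For $0\le t\le1$ and $1\le m\le N$, define
$$I(t)=\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big],$$
$$V(N,m)=\frac{m^2}{N}\Big(1-\frac{m^2}{N^2}\Big),\qquad H(N,m)=\frac{e^{-NI(m/N)}}{\sqrt{1+V(N,m)}},$$
with $0\ln0=0$.

**Proposition 2.** *For all $j>k\ge1$, we have $\kappa_j\asymp H(j-1,k)$.*

Substituting this in Theorem 1 gives a closed-form expression for $\Gamma_k$, up to a constant factor, for all parameters. It is simplest for equal rates.

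**Corollary 2.** *If all rates equal $\beta\in[0,1]$, then*
$$\Gamma_k\asymp\min\Big\{\beta,\ (1-\beta)n,\ (1-\beta)\frac{n^2}{k^2}\Big\}\cdot H(n-1,k).$$

**Corollary 3.** *Suppose $\beta_1>0$ and $\beta_1+\beta_n\le1$. For $k\le n^{3/4}$,*
$$\Gamma_k\asymp\beta_1\frac{e^{-k^2/(2n)}}{\sqrt{1+k^2/n}}.$$
*If $\delta\to0$ and $\ln(1/\delta)=o(n)$, then the least $k$ with $\Gamma_k\le\delta\beta_1$ is $(1+o(1))\sqrt{2n\ln(1/\delta)}$.*

All proofs are in Appendix A.

## 4 Generalization: approximate audits

Corollary 3 allows a regulator to work with coalitions that contain a vanishing fraction of the lenders. An audit based on a sample, however, cannot certify that a gap is exactly zero. We now show that this changes the answer substantially. Let
$$\omega(t)=\frac2\pi\arcsin\frac{t}{2-t}.$$

**Theorem 3.** *Let $1\le k<n$, $\beta_1+\beta_n\le1$ and $0<\varepsilon\le\beta_1$. Put $L=\ln(\beta_1/\varepsilon)$. Then*
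$$\Gamma_k^\varepsilon\gtrsim\beta_1\frac{e^{-\omega(k/n)L}}{\sqrt{1+\omega(k/n)L}}.$$
*If $2L<k$, then also*
$$\Gamma_k^\varepsilon\le2\beta_1e^{-\omega(p)L},\qquad\text{where}\quad p=\frac{k-\sqrt{2kL}}{n}.$$

Intuitively, the average gap of a random coalition is an analytic function of the fraction of lenders sampled. The audit controls this function only for fractions up to about $k/n$, and errors grow when we extrapolate to the whole market.

Since $\omega$ is continuous, the two bounds give the following.

**Corollary 4.** *In Theorem 3, if $k/n\to t\in(0,1]$, $L\to\infty$ and $L=o(n)$, then*
$$\Gamma_k^\varepsilon=\beta_1(\varepsilon/\beta_1)^{\omega(t)+o(1)}.$$

For instance, $\omega(1/2)\approx0.216$. Auditing every coalition of up to half the lenders thus guarantees only about the fifth root of the relative tolerance. Moreover, the lower bound in Theorem 3 shows that a constant fraction of the unaudited worst case remains whenever $k\le n/L$.

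## 5 Discussion and future work

Equalizing correlations makes a market of two EO lenders fair, but in the worst case it does little for a large market. Exact audits of accurate lenders begin to help at coalition size about $\sqrt n$. With a fixed tolerance, coalitions must contain a constant fraction of the lenders. Our arguments use only the pair $(\mu^0,\mu^1)$, so dropping the conditioning on $Y=1$ gives the same results for Demographic Parity.

We have not determined the best constant in Theorem 1. Theorem 3 assumes $\beta_1+\beta_n\le1$, and it leaves open the exponent when $L$ is proportional to $n$. It would also be useful to treat GST's welfare-based notion, in which borrowers value additional offers.

## References

- B. Beckermann and A. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 2001.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
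- A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. *ICALP*, 2017.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.
- A. Bower et al. Fair pipelines. *FAT/ML*, 2017.
- H. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.*, 2024.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- D. Coppersmith and T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
- C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.
- A. Gao and W. Gao. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797, 2026.
- R. Gradwohl, E. Shapira and M. Tennenholtz. Fairness under competition. arXiv preprint, May 2025.
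- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory*, 2022.
- J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
- R. Koekoek, P. Lesky and R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
- M. Lachance, E. Saff and R. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.*, 1979.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- Y. Polyanskiy, A. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2020.
- A. Sherstov. Approximate inclusion-exclusion for arbitrary symmetric functions. *Comput. Complexity*, 2009.
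- O. Szehr and R. Zarouf. $\ell_p$-norms of Fourier coefficients of powers of a Blaschke factor. *J. Anal. Math.*, 2020.
- C. Williamson. Symmetric bounded indistinguishability: hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771, 2026.

## Appendix A: Proofs

A real sequence $\phi(0),\dots,\phi(N)$ has *order $m$* if $\sum_r\phi(r)p(r)=0$ for every polynomial $p$ of degree less than $m$. Equivalently, $(1-z)^m$ divides $\sum_r\phi(r)z^r$. If $m>N$, this forces $\phi=0$.

For $1\le m\le N$, let $\Lambda(N,m)$ be the maximum of $|\phi(0)|/\|\phi\|_1$ over nonzero sequences of order $m$. It is nondecreasing in $N$ and nonincreasing in $m$.

### A.1 Three lemmas

**Lemma 1.** *Let $j>k$. Then $\kappa_j=2\Lambda(j-1,k)$. Moreover, some $\psi$ on $\{0,\dots,j\}$ of order $k+1$ satisfies*
$$\psi(0)=\kappa_j,\qquad\sum_r\Big(1-\frac rj\Big)|\psi(r)|=2,\qquad\sum_r\frac rj|\psi(r)|\le2.$$

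**Proof.** By linear programming duality, $M_j$ is the minimum of $\sum_{r=1}^{j-1}|a_r|$ subject to $p(0)=\sum_ra_rp(r)$ for all $p$ of degree less than $k$. The constraint says that $(1,-a_1,\dots,-a_{j-1})$ has order $k$. Hence $\Lambda(j-1,k)=1/(1+M_j)$.

There are $k$ linear constraints, so some minimizer is supported in a set $Z$ of $k$ points. Call such a set optimal. The entries $a_x$, $x\in Z$, are the values at 0 of the Lagrange basis polynomials of $Z$. They are therefore nonzero and alternate in sign. A maximizer $p^*$ must satisfy $p^*(x)=\operatorname{sign}a_x$ on $Z$.

The polynomial $p^*(j-\cdot)$ is also feasible, and it alternates between $\pm1$ on $Z^*=j-Z$. So the absolute values of the Lagrange coefficients of $Z^*$ at 0 sum to $|p^*(j)|\le M_j$. Thus $Z^*$ is optimal too.

Let $\bar Z=Z\cup\{0,j\}$. Define
$$\psi_Z(x)=\prod_{y\in\bar Z\setminus\{x\}}(y-x)^{-1}\quad\text{for }x\in\bar Z,$$
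and $\psi_Z=0$ elsewhere. Up to sign this is a divided difference on $k+2$ points, so it has order $k+1$. Also $\psi_Z(0)>0$ and $|\psi_{Z^*}(r)|=|\psi_Z(j-r)|$. Replacing $Z$ by $Z^*$ if necessary, we may assume
$$\sum_r r|\psi_Z(r)|\le\sum_r(j-r)|\psi_Z(r)|.$$

The sequence $\phi(r)=(1-r/j)\psi_Z(r)$ has order $k$ and is supported on $Z\cup\{0\}$. Such sequences form a one-dimensional space, so $\phi$ attains $\Lambda(j-1,k)$. Rescale so that $\|\phi\|_1=2$. ∎

A *partial market* is a pair of finite nonnegative measures on $\{0,1\}^n$ with the same total mass and the same one-coordinate marginals. Its gaps are defined by (1). The common masses of $\{B_i=1\}$ and $\{B_i=0\}$ are lender $i$'s *offer mass* and *rejection mass*. All these quantities add when partial markets are added.

**Lemma 2.**

*(a) Suppose that in a partial market every lender $i$ has offer mass at most $\tau_i$ and rejection mass at most $\beta_i$. Then some market of EO lenders with rates $\beta_1,\dots,\beta_n$ has the same gaps.*

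*(b) Let $\psi$ on $\{0,\dots,j\}$ have order $k+1$, where $k<j\le n$. There is a partial market of mass $\|\psi\|_1/2$ with $g([n])=\psi(0)$ and $g(S)=0$ for $|S|\le k$. Its offer masses are $\frac12\sum_r\frac rj|\psi(r)|$ for $i\le j$, and zero for $i>j$.*

**Proof.** (a) Let $v$ be the total mass and $o_i$ the offer masses. The hypotheses give $0\le\tau_i-o_i\le1-v$. Add to both measures the same product measure of mass $1-v$ with offer masses $\tau_i-o_i$.

(b) Let $\pi_r$ be the law under which a uniformly random $r$-subset of $[j]$ makes offers. Take the measures $\sum_r\psi(r)_+\pi_r$ and $\sum_r\psi(r)_-\pi_r$. With $s=|S\cap[j]|$,
$$g(S)=\sum_r\psi(r)\binom{j-r}{s}\Big/\binom js.$$
This is zero for $s\le k$, and equals $\psi(0)$ for $s=j$. In particular the two measures have equal masses and marginals. Averaging the two measures gives the stated values. ∎

The last lemma supplies partial markets in which each lender makes few offers. We prove it in Section A.4, using Proposition 2.

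**Lemma 3.** *Let $j>k$ and $D_j=\min\{j,\ j^2/k^2\}$.*

*(a) $\sum_{i\le j}\kappa_i\lesssim D_j\kappa_j$.*

*(b) Some $\psi_j$ on $\{0,\dots,j\}$ of order $k+1$ satisfies*
$$\psi_j(0)\gtrsim\kappa_j,\qquad\|\psi_j\|_1\le2,\qquad\sum_r\frac rj|\psi_j(r)|\le\frac2{D_j}.$$

### A.2 Proof of Theorem 1

*Upper bound.* The products $\prod_{i\in S}(1-B_i)$ with $|S|\le k$ span the polynomials of degree at most $k$ on $\{0,1\}^n$. In a market that passes the exact audit, all these polynomials have equal expectations under $\mu^0$ and $\mu^1$.

Fix a lender $i$, a value $b\in\{0,1\}$ and a set $T\not\ni i$. Put $R_T=\sum_{l\in T}B_l$ and
$$\phi(r)=\mu^0(B_i=b,\ R_T=r)-\mu^1(B_i=b,\ R_T=r),\qquad0\le r\le|T|.$$
Then $\phi$ has order $k$, and $\|\phi\|_1\le2\mu^0(B_i=b)$. Therefore
$$|\phi(0)|\le\mu^0(B_i=b)\,\kappa_{|T|+1}.$$
This follows from Lemma 1 if $|T|\ge k$, and otherwise $\phi=0$.

Taking $i=1$, $b=0$ and $T=\{2,\dots,j\}$ gives $|g([j])|\le\beta_1\kappa_j$. Taking $b=1$ and $T=[i-1]$ gives $|g([i-1])-g([i])|\le\tau_i\kappa_i$. Summing over $i>j$ proves $\Gamma_k\le U$.

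*Equality cases.* Suppose $\beta_1+\beta_n\le1$. Apply Lemma 2(b) to $\beta_1\psi$, with $\psi$ from Lemma 1 for $j=n$. Lender $i$ has rejection mass $\beta_1\le\beta_i$ and offer mass at most $\beta_1\le\tau_n\le\tau_i$. Lemma 2(a) gives $\Gamma_k\ge\beta_1\kappa_n\ge U$.

Suppose $k=1$. Nested offer sets leave mass $\beta_1$ without an offer. Offer sets placed as consecutive arcs on a circle of length one leave mass $\max\{0,1-\sum_i\tau_i\}$. Using one arrangement for each group gives the level $\min\{\beta_1,\sum_{i\ge2}\tau_i\}=U$.

*Lower bound in general.* Put $\tau_{n+1}=0$ and $y_j=(\tau_j-\tau_{j+1})D_j$ for $k<j\le n$. Suppose $0\le x_j\le y_j$ and $\sum_jx_j\le\beta_1$. Add the partial markets obtained from the sequences $x_j\psi_j$ of Lemma 3(b).

The total mass is at most $\beta_1$, so lender $i$'s rejection mass is at most $\beta_i$. Its offer mass is at most $\sum_{j\ge i}(\tau_j-\tau_{j+1})=\tau_i$. By Lemma 2,
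$$\Gamma_k\gtrsim\sum_{j>k}x_j\kappa_j.\tag{2}$$

Choose $x_n,x_{n-1},\dots,x_{k+1}$ in this order, each as large as the constraints allow. If their sum reaches $\beta_1$, let $j^*$ be the index at which it first does so. Otherwise let $j^*=k$. Since $\kappa_j$ is nondecreasing and $\kappa_k=0$, in both cases
$$\sum_jx_j\kappa_j\ge\beta_1\kappa_{j^*}.$$
Also $x_j=y_j$ for $j>j^*$, so Lemma 3(a) gives
$$\sum_jx_j\kappa_j\gtrsim\sum_{j>j^*}(\tau_j-\tau_{j+1})\sum_{i\le j}\kappa_i\ge\sum_{i>j^*}\tau_i\kappa_i.$$
Adding these two bounds and using (2) yields $\Gamma_k\gtrsim U$. ∎

### A.3 Proof of Proposition 2

By Lemma 1, it suffices to show $\Lambda(N,m)\asymp H(N,m)$ for $1\le m\le N$. If $m=N$, the generating polynomial is a multiple of $(1-z)^N$, and both sides equal $2^{-N}$. So assume $t=m/N<1$, and write $V=V(N,m)$.

*Upper bound.* Put $s=\sqrt{1-t^2}$ and $\lambda=\sqrt{(1-t)/(1+t)}$. Then
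$$s=\frac{2\lambda}{1+\lambda^2},\qquad t=\frac{1-\lambda^2}{1+\lambda^2},\qquad V=Nt^2s^2.$$
For $\phi$ of order $m$, define
$$b_\pm(w)=\frac{\lambda\mp w}{1\mp\lambda w},\qquad G(w)=w^{-m}\sum_{r=0}^N\phi(r)\,b_+(w)^r\,b_-(w)^{N-r}.$$
Since $b_+/b_-=1$ at $w=0$, the sum vanishes there to order at least $m$. So $G$ is analytic on the closed unit disc. Moreover,
$$G(\lambda)=\phi(0)s^N\lambda^{-m}=\phi(0)e^{NI(t)}.$$
As $|b_\pm|=1$ on the unit circle, the maximum principle gives $\Lambda(N,m)\le e^{-NI(t)}$. It remains to gain a factor $O(V^{-1/2})$.

Substitute $w=(\zeta+\lambda)/(1+\lambda\zeta)$, and set
$$a=\frac{(1+w^2)(1-\zeta^2)}{1+\lambda^2},$$
which equals 1 at $\zeta=0$. On the circle write $\zeta=e^{i\eta}$ and $w=e^{i\theta}$. Both angles increase from $0$ to $\pi$ together. The mean value property of $Ga$ in $\zeta$, and conjugate symmetry, give
$$|\phi(0)|e^{NI(t)}\le\frac{\|\phi\|_1}{\pi}\max_r\Big|\int_0^\pi e^{i\Theta_r}a\,d\eta\Big|,\qquad e^{i\Theta_r}=b_+^rb_-^{N-r}w^{-m}.\tag{3}$$

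Fix $r$, and put $u=s\cos\theta$ and $y=1-2r/N$. Differentiating the Möbius maps gives
$$\frac{d\arg b_\pm}{d\theta}=\frac{t}{1\mp u},\qquad\frac{d\theta}{d\eta}=\frac{1-u}{t}=\frac{t}{1+s\cos\eta}.$$
Consequently,
$$\Theta_r':=\frac{d\Theta_r}{d\eta}=\frac{Nu(u-y)}{1+u},\qquad\frac{du}{d(\cos\eta)}=\frac{t^2s}{(1+s\cos\eta)^2}\ge\frac{t^2s}{4}.$$

Let $\rho>0$. Where $|u-y|<\rho$, the variable $\cos\eta$ ranges over an interval of length at most $8\rho/(t^2s)$. Since $|a|\le4\sin\eta$, this region contributes at most $32\rho/(t^2s)$ to the integral in (3).

The rest of $[0,\pi]$ consists of at most two intervals. Since $a=(1+t)w(1-\zeta^2)u/s$, on these intervals
$$a=\frac{\Theta_r'\,h}{Ns(u-y)},\qquad h=(1+t)\,w\,(1-\zeta^2)(1+u).$$
We have $|h|\le8$. The total variations of $w$, $\zeta^2$ and $u$ on $[0,\pi]$ are $\pi$, $2\pi$ and $2s$, so that of $h$ is at most $16\pi+8<59$. Integration by parts therefore bounds $|\int e^{i\Theta_r}\Theta_r'h\,d\eta|$ by $75$ on every subinterval.

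On each of the two intervals, $1/(u-y)$ is monotone, has constant sign, and has modulus at most $1/\rho$. By Abel's inequality, each interval contributes at most $75/(Ns\rho)$.

With $\rho=2t/\sqrt N$, the three contributions total at most $139/\sqrt V$. Hence
$$\Lambda(N,m)\le e^{-NI(t)}\min\{1,\ 45/\sqrt V\}\lesssim H(N,m).$$

*Lower bound.* For $0\le d\le K$, consider the Hahn polynomial
$$Q(x)={}_3F_2(-d,d+1,-x;1,-K;1)$$
on $\{0,\dots,K\}$. We use the following standard facts (Koekoek et al., 2010, §9.5, with both parameters zero). The polynomial $Q$ has degree $d$, its sequence of values has order $d$, $Q(0)=1$, and $Q(K-x)=(-1)^dQ(x)$. Its norm and three-term recurrence give
$$\|Q\|_2^2=\frac{(K+d+1)!\,(K-d)!}{(2d+1)\,K!^2},\tag{4}$$
$$\|(x-K/2)Q\|_2^2=(e_d+e_{d+1})\|Q\|_2^2,\qquad e_l=\frac{l^2((K+1)^2-l^2)}{4(4l^2-1)}.\tag{5}$$
With $\sigma(x)=x(K+1-x)$ and $\nabla f(x)=f(x)-f(x-1)$, its difference equation is
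$$\nabla(\sigma\nabla Q)(x)=-d(d+1)\,Q(x-1).\tag{6}$$
The Chu–Vandermonde identity gives
$$Q(-1)=\frac{(K+d+1)!\,(K-d)!}{(K+1)!\,K!}.\tag{7}$$
We also need Stirling's formula, in the form
$$P:=\frac{(N+m)!\,(N-m)!}{N!^2}\asymp e^{2NI(t)}\sqrt{\frac{N-m+1}{N}}.$$

It suffices to find $\phi$ of order $m$ with $\phi(0)=1$ and $\|\phi\|_1^2\lesssim(1+V)e^{2NI(t)}$.

*Case 1: $m\le3$.* The coefficients of $(1-z)^m$ have $\ell_1$ norm at most 8, which is enough.

*Case 2: $t\ge1/2$.* Take $\phi=Q$ with $K=N$ and $d=m$. Put $W=\sqrt{N(N-m+1)}$. By (4) and (5), $\|Q\|_2^2\lesssim P$ and $\|(x-N/2)Q\|_2^2\lesssim W^2P$. Cauchy–Schwarz with the weight $1+(x-N/2)^2/W^2$ gives
$$\|Q\|_1^2\lesssim WP\asymp(N-m+1)e^{2NI(t)}.$$
In this case $N-m+1\asymp1+V$.

*Case 3: $m\ge4$ and $t<1/2$.* Take $K=N-3$ and $d=m-3$. Let $q$ equal $Q$ on $\{0,\dots,K\}$ and zero on the other integers, and put $q_l=\nabla^lq$. Then $\phi=q_3$ is supported on $\{0,\dots,N\}$, has order $m$, and satisfies $\phi(0)=1$.

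Summation by parts gives
$$\|q_1\|_2^2=-\sum_{x=0}^KQ(x)\big[Q(x+1)-2Q(x)+Q(x-1)\big]+Q(0)Q(-1)+Q(K)Q(K+1).$$
The bracket has degree less than $d$, so the sum vanishes. By symmetry and (7),
$$\|q_1\|_2^2=2Q(-1)\le2P.$$

Since $\sigma(0)=\sigma(K+1)=0$, equation (6) holds for $q$ at every integer. Applying $\nabla$ once more and expanding yields
$$\sigma(x)q_3(x)=-d(d+1)q_1(x-1)-2(K+2-2x)q_2(x-1)+2q_1(x-2).$$
Put $E=m^2+N$. Using $\|\nabla f\|_2\le2\|f\|_2$, we obtain $\|q_3\|_2^2\lesssim P$ and $\|\sigma q_3\|_2^2\lesssim E^2P$.

Finally, $|\sigma(x)|\ge\frac{K+1}{2}\min\{|x|,|K+1-x|\}$, so $\sum_x(1+\sigma(x)^2/E^2)^{-1}\lesssim E/N$. Cauchy–Schwarz with the weight $1+\sigma^2/E^2$ gives
$$\|q_3\|_1^2\lesssim\frac EN\,P\asymp(1+V)e^{2NI(t)}.\qquad∎$$

### A.4 Proof of Lemma 3

Put $N=j-1$ and $t=k/N$.

(a) Monotonicity gives $\sum_{i\le j}\kappa_i\le j\kappa_j$. For the other bound, note that for $k<x\le N$,
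$$\frac{d}{dx}\,xI(k/x)=\tfrac12\ln(1-k^2/x^2)\le-t^2/2.$$
Also $V(x,k)=k^2(x-k)(x+k)/x^3$, and $(x+k)/x^3$ is decreasing. Hence $V(N,k)-V(N-l,k)\le2lt^2$ for $0\le l\le N-k$. Together these imply
$$H(N-l,k)\le\sqrt{1+2lt^2}\;e^{-lt^2/2}\,H(N,k).$$
The sum over $l$ is $O(t^{-2})H(N,k)$. Proposition 2 now gives $\sum_{i\le j}\kappa_i\lesssim(j^2/k^2)\kappa_j$.

(b) If $D_j<64$, divide the sequence of Lemma 1 by 64.

Otherwise put $d=\lfloor\sqrt{D_j}\rfloor$. Then $d^2\le j$, $dk\le j$ and $k+d\le j/4\le N/2$. Since $I'(x)\le2x$ on $[0,1/2]$,
$$NI\Big(\frac{k+d}N\Big)-NI\Big(\frac kN\Big)\le\frac{2d(k+d)}{N}=O(1).$$
Also $1+V(N,k+d)\lesssim1+k^2/N\lesssim1+V(N,k)$. So $H(N,k+d)\gtrsim H(N,k)$. By Section A.3, there is a sequence $\phi$ on $\{0,\dots,N\}$ of order $k+d$ with $\|\phi\|_1=1$ and $\phi(0)\gtrsim\kappa_j$. Set $\phi(j)=0$.

Let $F$ be the Fejér polynomial of degree $d-1$ defined by
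$$F(j\sin^2x)=\frac{\sin^2(dx)}{d^2\sin^2x}.$$
It satisfies $F(0)=1$, and $0\le F(r)\le\min\{1,\ j/(d^2r)\}$ for $0<r\le j$. Thus $\psi_j=F\phi$ has order $k+1$, with $\psi_j(0)=\phi(0)$, $\|\psi_j\|_1\le1$ and
$$\sum_r\frac rj|\psi_j(r)|\le\frac1{d^2}\le\frac2{D_j}.\qquad∎$$

### A.5 Proofs of Corollaries 2 and 3

For Corollary 2, take $j=n$ and $j=1$ in $U$ and apply Lemma 3(a). This gives $\Gamma_k\lesssim\min\{\beta,(1-\beta)D_n\}\kappa_n$. The reverse bound is (2) with $x_n=\min\{\beta,(1-\beta)D_n\}$ and all other $x_j=0$. Now apply Proposition 2.

For Corollary 3, we have $\Gamma_k=\beta_1\kappa_n\asymp\beta_1H(n-1,k)$, and $I(t)=t^2/2+O(t^4)$. This gives the first claim. It also gives
$$\ln(\beta_1/\Gamma_k)=(1+o(1))\frac{k^2}{2n}$$
when $k=o(n)$ and $k^2/n\to\infty$. The second claim follows because $\Gamma_k$ is nonincreasing in $k$. ∎

### A.6 Proof of Theorem 3

For $0<x<1$, the map
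$$v_x(z)=\frac{x}{2-x}\cdot\frac{1+z}{1-z}$$
sends the unit disc onto the right half-plane, and sends $[1-x,1)$ onto $[1,\infty)$.

*Upper bound.* Let $R=\sum_iB_i$, and define
$$f(z)=\sum_r\big[\mu^0(B_1=0,\ R=r)-\mu^1(B_1=0,\ R=r)\big]z^r.$$
Then $f(0)=g([n])$, and $|f|\le2\beta_1$ on the closed unit disc.

Let $S$ contain each of the lenders $2,\dots,n$ independently with probability $q\le p$. Then
$$f(1-q)=\mathrm E\,g(S\cup\{1\}).$$
The gap on the right has modulus at most $\varepsilon$ if $|S|<k$, and at most $\beta_1$ always. The Chernoff bound gives
$$\Pr[|S|\ge k]\le\exp\Big(-\frac{(k-np)^2}{2k}\Big)=e^{-L}.$$
Thus $|f|\le2\beta_1e^{-L}$ on $[1-p,1]$.

On the disc slit along this segment, $u=\frac2\pi\operatorname{Re}\arcsin v_p$ is harmonic and takes values in $[0,1]$. Away from $z=1$, it tends to 1 on the slit and to 0 on the circle. Hence $\ln(|f|/(2\beta_1))+Lu$ is subharmonic and bounded above, with nonpositive boundary limits superior except possibly at $z=1$. By the extended maximum principle it is nonpositive. Since $u(0)=\omega(p)$, the bound follows.

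*Lower bound.* Put $t=k/n$, $\xi=t/(2-t)$ and $\alpha=2L/\pi$. The cosine maps the strip $|\operatorname{Re}a|<\pi/2$ onto the right half-plane, identifying only $a$ and $-a$. Since $\cosh$ is even,
$$F(\cos a)=\cosh(\alpha a)$$
defines an analytic function on that half-plane. It is real on the positive axis. It satisfies $|F|\le e^L$ everywhere, and $|F|\le1$ on $[1,\infty)$.

We have $F'(\cos a)=-\alpha\sinh(\alpha a)/\sin a$. This expression is analytic on the closed strip and tends to zero at infinity. On the boundary lines $|\sin a|\ge1$, so the maximum principle gives $|F'|\le\alpha e^L$.

Now define
$$f(z)=e^{-L}(1-z)^2F(v_t(z))=\sum_{r\ge0}f_rz^r.$$
The coefficients are real. In the disc, $|f|\le4$ and $|f'|\le4+2\xi\alpha$. Put $W=1+\omega(t)L$, so that $W\ge1+\xi\alpha$. Parseval's identity gives $\sum_r(1+r^2/W^2)f_r^2\lesssim1$. By Cauchy–Schwarz,
$$\sum_r|f_r|\lesssim\sqrt W.$$
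In particular $f$ is continuous on the closed disc, and $f(1)=0$. Furthermore, $|f|\le e^{-L}$ on $[1-t,1]$, and
$$f(0)=e^{-L}\cosh(\alpha\arccos\xi)\ge\tfrac12e^{-\omega(t)L}.$$

Set
$$\Psi(z)=\frac{\beta_1}{C_0\sqrt W}\Big(1-\frac1n-z\Big)f(z)=\sum_{r\ge0}\psi_rz^r,$$
where the absolute constant $C_0\ge1$ is large enough that $\sum_r|\psi_r|\le2\beta_1$.

Let $\pi_r$ be the law obtained by drawing $r$ lenders uniformly *with replacement* and letting those drawn make offers. The measures $\sum_r(\psi_r)_+\pi_r$ and $\sum_r(\psi_r)_-\pi_r$ have gaps
$$g(S)=\Psi(1-|S|/n).$$
Since $\Psi(1)=\Psi(1-1/n)=0$, they form a partial market. Its mass is at most $\beta_1$, and $\beta_1\le\min\{\beta_i,\tau_i\}$ for every $i$. So Lemma 2(a) applies.

In the resulting market, $|g(S)|\le\beta_1e^{-L}=\varepsilon$ whenever $|S|\le k$. Its EOC level is
$$\Psi(0)\ge\frac{\beta_1e^{-\omega(t)L}}{4C_0\sqrt W},$$
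as required. ∎
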